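# A short convergence proof for a trust region method in nonconvex unconstrained multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of the trust region algorithm of Carrizo, Lotito and Maciel (Math Program 159:339–369, 2016) is rederived by a short argument. The objectives are assumed twice continuously differentiable with bounded Hessians, and one of them bounded below. It is proved that the Pareto criticality measure tends to zero along every infinite run. The proof rests on two one-step inequalities, one of which telescopes and replaces the usual argument with interlaced subsequences. For positive definite, Lipschitz continuous Hessians and a small first step that is not cut by the trust region, $q$-quadratic convergence is obtained without multipliers or duality. Three statements of the original paper need correction, as two examples show, and they are proved in corrected form.

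**Keywords** Multiobjective optimization · Trust region · Criticality measure · Convergence

**Mathematics Subject Classification** 90C29 · 65K05 · 49M37

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F=(f_1,\dots,f_m)^T:\mathbb R^n\to\mathbb R^m .$$

The objectives usually conflict, so one looks for Pareto points, where no objective can be improved without worsening another. In the absence of convexity, the realistic target is a critical point, where the objectives have no common descent direction.

Descent methods that need no weights fixed in advance include the steepest descent method of Fliege and Svaiter [6] and the Newton method of Fliege, Graña Drummond and Svaiter [5]. Carrizo, Lotito and Maciel [2] extended the latter to nonconvex problems by means of a trust region. Their main theorem is the global convergence of this algorithm, and they also establish a $q$-quadratic rate in the convex case. Other multiobjective trust region methods are studied in [1, 8, 10, 12].

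The standard proof of global convergence is the scalar one [3, Sect. 6.4], [7, Chap. 4]. One estimates the Cauchy decrease, shows that small radii give successful steps, bounds the radius below, and treats the case of finitely many successes. This gives a zero lower limit for the gradient. A further argument with two interlaced subsequences, going back to Thomas [11], gives the full limit. The recent treatment by Rieussec and Bastin [9] still relies on that last argument. Curtis, Lubberts and Robinson [4] avoid it, but do so by changing the algorithm so that the radius is tied to the gradient.

Here the algorithm is left as it is. Let $\omega_k$ be the criticality measure and $\Delta_k$ the radius at iteration $k$. If the Hessians are bounded by $\kappa$, then

$$\Delta_{k+1}\ge\min\{\Delta_k,c\,\omega_k\},\qquad \omega_k^2-\omega_{k+1}^2\le\frac{2\kappa}{\eta_1}\big(f_1(x_k)-f_1(x_{k+1})\big),$$

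where $c>0$ is a constant and $\eta_1$ is the acceptance threshold. When $f_1$ is bounded below, these inequalities give $\omega_k\to0$ in a few lines. The first is a condensed form of the classical radius bound (compare [3] and [9, Sect. 3.1]). The second, which we have not found in the literature, is the main simplification.

In the local analysis we keep the Kantorovich-type induction of [2, 5], but replace the multipliers and the dual problem with one elementary lemma. That lemma bounds the step by the criticality measure, and the next measure by a Taylor remainder. This pattern is familiar for Newton methods; a multiobjective version with multipliers appears in [13, Lemma 3.4].

Three statements of [2] cannot be taken literally.

1. Theorem 2 of [2] asserts, for the steps $s_k$, that
$$\liminf_{k\to\infty}\ \max_j\frac{|\nabla f_j(x_k)^Ts_k|}{\|s_k\|}=0. \tag{1}$$
With a positive stopping tolerance, as in [2], we prove that no run is infinite, so (1) holds vacuously. With zero tolerance, (1) is false. The maximum must be a minimum, and we then prove the statement with $\lim$ in place of $\liminf$.
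2. Corollary 1 of [2] speaks of convergence of the iterates, although its proof and the conclusions of [2] concern a subsequence. We prove that every accumulation point is critical. With zero tolerance the whole sequence may fail to converge. It does converge if the Hessians are positive definite at one accumulation point.
3. Theorem 3 of [2] needs the first step not to be cut by the trust region. Inactivity of that constraint is used in the proof of [2, Lemma 8], but is not listed as a hypothesis.

Sections 2 and 3 describe the subproblem and the algorithm. Section 4 proves global convergence, Sect. 5 treats the convex case and the rate, and Sect. 6 concludes. No result of [2] is used in the proofs.

## 2 The subproblem and the optimality conditions

Throughout, $F\in\mathcal C^2(\mathbb R^n,\mathbb R^m)$, the norm is Euclidean, $B(x,r)$ is an open ball, and $j$ ranges over $1,\dots,m$. Inequalities between vectors are componentwise.

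A point $x^*$ is *Pareto optimal* if no $y$ satisfies $F(y)\le F(x^*)$ and $F(y)\ne F(x^*)$. It is *weak Pareto optimal* if no $y$ satisfies $F(y)<F(x^*)$. The local notions restrict $y$ to a neighborhood of $x^*$. The point is *critical* if for every $d\in\mathbb R^n$ there is a $j$ with $\nabla f_j(x^*)^Td\ge0$.

For $v_1,\dots,v_m\in\mathbb R^n$ put

$$W(v_1,\dots,v_m)=\max_{\|d\|\le1}\ \min_j\,(-v_j^Td)\ \ge 0 .$$

Since $|v_j^Td-w_j^Td|\le\|v_j-w_j\|$ when $\|d\|\le 1$, we have

$$|W(v_1,\dots,v_m)-W(w_1,\dots,w_m)|\le\max_j\|v_j-w_j\|. \tag{2}$$

The usual criticality measure [6, 10, 12] is $\omega(x)=W(\nabla f_1(x),\dots,\nabla f_m(x))$. It is continuous by (2), and it vanishes exactly at the critical points.

Suppose that $x^*$ is critical and that all $\nabla^2f_j\succeq aI$, with $a\ge0$, on the segment from $x^*$ to $y$. Taylor's formula, applied to an index with $\nabla f_j(x^*)^T(y-x^*)\ge0$, gives

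$$\max_j\big(f_j(y)-f_j(x^*)\big)\ge\frac a2\|y-x^*\|^2. \tag{3}$$

Hence a critical point is weak Pareto optimal if all $f_j$ are convex. It is Pareto optimal if all Hessians are positive definite everywhere, and locally Pareto optimal if they are positive definite at that point.

Given an iterate $x_k$ and a radius $\Delta_k>0$, write $\omega_k=\omega(x_k)$ and

$$q_k^j(s)=\nabla f_j(x_k)^Ts+\tfrac12s^T\nabla^2f_j(x_k)s .$$

After its auxiliary variable is eliminated, the subproblem of [2] reads

$$\min_{\|s\|\le\Delta_k}\ \max_j\ \max\{q_k^j(s),\ \nabla f_j(x_k)^Ts\}. \tag{4}$$

Let $s_k$ be any minimizer, and let $-p_k\le0$ be the optimal value. By definition,

$$p_k\le-q_k^j(s_k)\ \text{ for all } j,\qquad p_k\le\min_j\big(-\nabla f_j(x_k)^Ts_k\big)\le\omega_k\|s_k\|. \tag{5}$$

The next lemma is the usual starting point for the Cauchy decrease (see, e.g., [1]). It is important here not to optimize over $r$, because three different values will be used.

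**Lemma 1** *If $\|\nabla^2f_j(x_k)\|\le\kappa$ for all $j$, then*

$$p_k\ge r\omega_k-\frac\kappa2r^2\qquad\text{for all } r\in[0,\Delta_k]. \tag{6}$$

*Proof* Choose $d$ with $\|d\|\le1$ and $\nabla f_j(x_k)^Td\le-\omega_k$ for all $j$. The point $s=rd$ is feasible for (4), and there every term of the maximum is at most $-r\omega_k+\kappa r^2/2$. □

By (5) and (6), $p_k=0$ if and only if $x_k$ is critical.

## 3 The trust region algorithm

**Algorithm 1** Choose $x_0\in\mathbb R^n$, $\Delta_0>0$, $0<\eta_1<\eta_2<1$, $0<\gamma_1<\gamma_2<1$ and $tol\ge0$. For $k=0,1,\dots$:

1. Obtain $s_k$ and $p_k$ from (4). Stop if $p_k=0$ or $p_k<tol$.
2. Compute
$$\rho_k=\min_j\frac{f_j(x_k)-f_j(x_k+s_k)}{-q_k^j(s_k)} .$$
3. If $\rho_k\ge\eta_1$, accept the step: $x_{k+1}=x_k+s_k$. Otherwise reject it: $x_{k+1}=x_k$.
4. Choose
$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\infty)&\text{if }\rho_k\ge\eta_2,\\ [\gamma_1\Delta_k,\Delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k<\eta_1.\end{cases}$$

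Step 4 allows every update permitted in [2], and we also admit $tol=0$. By (5), the denominators in Step 2 are at least $p_k>0$. Therefore every sequence $\{f_j(x_k)\}$ is nonincreasing, and

$$f_j(x_k)-f_j(x_{k+1})\ge\eta_1p_k\quad\text{for all } j,\ \text{ if } s_k\text{ is accepted}. \tag{7}$$

For the same reason,

$$1-\rho_k\le\frac{e_k}{p_k},\qquad\text{where } e_k=\max_j\big|f_j(x_k+s_k)-f_j(x_k)-q_k^j(s_k)\big|. \tag{8}$$

## 4 Global convergence analysis

We use the following assumptions.

**(A1)** $F\in\mathcal C^2(\mathbb R^n,\mathbb R^m)$.

**(A2)** There is $\kappa>0$ such that $\|\nabla^2f_j(x)\|\le\kappa$ for all $x$ and $j$.

**(A3)** At least one objective, say $f_1$, is bounded below.

The bounds on the gradients and on the radii assumed in [2] are not needed. By (A2), (2) and Taylor's formula, $\omega$ is Lipschitz continuous with constant $\kappa$, and $e_k\le\kappa\Delta_k^2$.

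**Lemma 2** *Assume (A1) and (A2), and let $C=\frac\kappa2+\frac{\kappa}{1-\eta_2}$ and $c=\gamma_1/C$. At every iteration that does not stop,*

$$\Delta_{k+1}\ge\min\{\Delta_k,c\,\omega_k\}, \tag{9}$$

$$\omega_k^2-\omega_{k+1}^2\le\frac{2\kappa}{\eta_1}\big(f_1(x_k)-f_1(x_{k+1})\big). \tag{10}$$

*Proof* If $\rho_k\ge\eta_2$, then $\Delta_{k+1}\ge\Delta_k$. Otherwise (6) with $r=\Delta_k$ and (8) give

$$\Delta_k\omega_k-\frac\kappa2\Delta_k^2\le p_k<\frac{\kappa\Delta_k^2}{1-\eta_2}.$$

Thus $\omega_k<C\Delta_k$, and $\Delta_{k+1}\ge\gamma_1\Delta_k>c\,\omega_k$. This proves (9).

Inequality (10) is trivial if $\omega_{k+1}\ge\omega_k$. Otherwise the step was accepted, and the Lipschitz property of $\omega$ gives

$$r:=\frac{\omega_k-\omega_{k+1}}{\kappa}\le\|s_k\|\le\Delta_k .$$

For this $r$, (6) becomes

$$p_k\ge r\,\frac{\omega_k+\omega_{k+1}}2=\frac{\omega_k^2-\omega_{k+1}^2}{2\kappa},$$

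and (7) yields (10). □

**Theorem 1** *Assume (A1)–(A3). If Algorithm 1 does not stop, then, with $f_1^*=\lim_k f_1(x_k)$,*

$$\omega_k^2\le\frac{2\kappa}{\eta_1}\big(f_1(x_k)-f_1^*\big)\qquad\text{for all }k. \tag{11}$$

*Consequently*

$$\lim_{k\to\infty}\omega_k=0\qquad\text{and}\qquad\lim_{k\to\infty}\ \min_j\frac{|\nabla f_j(x_k)^Ts_k|}{\|s_k\|}=0 .$$

*If $tol>0$, the algorithm stops after finitely many iterations.*

*Proof* Let the run be infinite, and suppose that $\omega_k\ge\epsilon>0$ for all $k\ge K$. By (9), $\Delta_k\ge r:=\min\{\Delta_K,c\epsilon\}$ for all $k\ge K$. Each rejection shrinks the radius at least by the factor $\gamma_2$, so infinitely many steps are accepted. Since $r\le\epsilon/\kappa$, (6) and (7) show that each accepted step with $k\ge K$ lowers $f_1$ by at least $\eta_1r\epsilon/2$. This contradicts (A3). Hence $\omega_l\to0$ along a subsequence.

Summing (10) from $k$ to $l-1$ gives

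$$\omega_k^2\le\omega_l^2+\frac{2\kappa}{\eta_1}\big(f_1(x_k)-f_1(x_l)\big).$$

Letting $l\to\infty$ along that subsequence proves (11), and so $\omega_k\to0$. By (5), the numbers $\nabla f_j(x_k)^Ts_k$ are negative, and the smallest of their absolute values is at most $\omega_k\|s_k\|$. This gives the second limit.

Finally, an infinite run with $tol>0$ would have only finitely many accepted steps, by (7) and (A3). Then $\Delta_k\to0$ and $tol\le p_k\le\omega_k\Delta_k\to0$, which is impossible. □

**Corollary 1** *Assume (A1)–(A3), and let the run be infinite. Every accumulation point of $\{x_k\}$ is critical, and one exists if $\{x:F(x)\le F(x_0)\}$ is bounded. Every accumulation point is weak Pareto optimal if all $f_j$ are convex, and Pareto optimal if all Hessians are positive definite everywhere.*

*Proof* The function $\omega$ is continuous, and the iterates stay in the level set. The last two claims follow from (3). □

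*Remark 1* Assumption (A2) was used only on the segments $[x_k,x_k+s_k]$, and (A3) only at the iterates. Both may therefore be dropped if the level set and the radii are bounded.

The following example shows that the minimum in Theorem 1 cannot be replaced by a maximum, and that $\{x_k\}$ need not converge.

*Example 1* Let $F(u,v)=(u^4,2u)^T$ on $B(0,2)\subset\mathbb R^2$. Extend $F$ smoothly so that both components equal $\|x\|$ outside $B(0,3)$. The first and second derivatives are then bounded, and so are the level sets. Take $x_0=(1,0)$, $\Delta_k=3-2^{-k}$ and $tol=0$.

At a point $(u,v)\in(0,1]\times[0,1]$, the models for a step $s=(\alpha,\beta)$ are

$$q^1(s)=4u^3\alpha+6u^2\alpha^2,\qquad q^2(s)=2\alpha .$$

The minimum of $q^1$ is $-\frac23u^4$, attained at $\alpha=-u/3$. There the other terms of (4) equal $-\frac43u^4$ or $-\frac23u$, and neither exceeds $-\frac23u^4$. So $(-u/3,\beta)$ solves (4) whenever $|\beta|\le1$. If the new point lies in $[0,1]^2$, the two ratios in Step 2 are $65/54$ and $1$. The step is then accepted, and the stated radii obey the rule of [2].

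Taking $\beta=0$ at every iteration gives $|\nabla f_2(x_k)^Ts_k|/\|s_k\|=2$ for all $k$, so (1) fails. Taking $\beta=(-1)^k$ gives $v_k=0,1,0,1,\dots$, so the iterates do not converge.

## 5 The convex case and local convergence

If all Hessians at $x_k$ are positive definite, the linear terms in (4) are redundant. Then $s_k$ minimizes $M_k=\max_jq_k^j$ over the trust region, and $p_k=-M_k(s_k)$. We call $s_k$ *full* if it minimizes $M_k$ over $\mathbb R^n$. By convexity, this is the case whenever $\|s_k\|<\Delta_k$.

**Lemma 3** *Let $\nabla^2f_j(x_k)\succeq aI$ for all $j$, with $a>0$, and let $p_k>0$.*

(a) *$p_k\ge\frac a2\|s_k\|^2$ and $a\|s_k\|\le\omega_k$.*

(b) *If $\|\nabla^2f_j(x_k+\lambda s_k)-\nabla^2f_j(x_k)\|\le\epsilon$ for all $j$ and all $\lambda\in[0,1)$, then $\rho_k\ge1-\epsilon/a$.*

(c) *If $s_k$ is full, then $\omega(x_k+s_k)\le\max_j\|\nabla f_j(x_k+s_k)-\nabla q_k^j(s_k)\|$.*

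*Proof* (a) For $0<\lambda<1$, minimality and strong convexity give

$$M_k(s_k)\le M_k(\lambda s_k)\le\lambda M_k(s_k)-\frac a2\lambda(1-\lambda)\|s_k\|^2 .$$

Hence $p_k\ge\frac a2\lambda\|s_k\|^2$, and we let $\lambda\to1$. It follows that, for every $j$,

$$\nabla f_j(x_k)^Ts_k\le q_k^j(s_k)-\frac a2\|s_k\|^2\le-a\|s_k\|^2 .$$

Therefore $\omega_k\ge a\|s_k\|$.

(b) Taylor's formula gives $e_k\le\frac\epsilon2\|s_k\|^2$. Apply (8) and (a).

(c) A direction $d$ with $\nabla q_k^j(s_k)^Td<0$ for all $j$ would decrease $M_k$ from $s_k$. So $W(\nabla q_k^1(s_k),\dots,\nabla q_k^m(s_k))=0$, and (2) gives the claim. □

The next result contains Theorems 3 and 4 of [2], with the added hypothesis that $s_0$ is full.

**Theorem 2** *Assume (A1), and let the run be infinite. Let $a,r,\delta,\epsilon>0$ and $\sigma=\epsilon/a$, and suppose that, for all $j$:*

(a) *$\nabla^2f_j\succeq aI$ on $B(x_0,r)$;*

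(b) *$\|\nabla^2f_j(x)-\nabla^2f_j(y)\|\le\epsilon$ for $x,y\in B(x_0,r)$ with $\|x-y\|<\delta$;*

(c) *$\sigma<1-\eta_2$;*

(d) *$s_0$ is full and $\|s_0\|\le\min\{\delta,r(1-\sigma)\}$.*

*Then, for all $k\ge0$:*

(i) $\|x_k-x_0\|\le\|s_0\|\dfrac{1-\sigma^k}{1-\sigma}$;

(ii) $\|s_k\|\le\sigma^k\|s_0\|$;

(iii) *$\rho_k>\eta_2$, and hence $\Delta_{k+1}\ge\Delta_k$;*

(iv) $\|s_{k+1}\|\le\sigma\|s_k\|$.

*The sequence $\{x_k\}$ converges to a local Pareto point $x^*$.*

*If, in addition, the Hessians are Lipschitz continuous on $B(x_0,r)$ with constant $L$, then $\tau_k:=\frac L{2a}\|s_k\|\to0$, and whenever $\tau_k<\frac12$,*

$$\|x^*-x_{k+1}\|\le\frac L{2a}\,\frac{1-\tau_k}{(1-2\tau_k)^2}\,\|x^*-x_k\|^2. \tag{12}$$

*Proof* We use induction. Suppose that (i) and (ii) hold at $k$, that $\Delta_k\ge\Delta_0$, and that $s_k$ is full. All of this is true for $k=0$. Then $\|s_k\|\le\delta$ and

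$$\|x_k-x_0\|+\|s_k\|\le\|s_0\|\frac{1-\sigma^{k+1}}{1-\sigma}<r ,$$

so the segment $[x_k,x_k+s_k]$ lies in $B(x_0,r)$. Lemma 3(b) gives (iii). Thus the step is accepted, and (i) holds at $k+1$. By Lemma 3(a) at $k+1$ and Lemma 3(c) at $k$,

$$a\|s_{k+1}\|\le\omega_{k+1}\le\max_j\Big\|\int_0^1\big(\nabla^2f_j(x_k+\lambda s_k)-\nabla^2f_j(x_k)\big)s_k\,d\lambda\Big\|\le\epsilon\|s_k\|. \tag{13}$$

This gives (iv), and also (ii) at $k+1$. Moreover $\|s_{k+1}\|<\|s_0\|\le\Delta_0\le\Delta_{k+1}$, so $s_{k+1}$ is full. The induction is complete.

By (ii), $\{x_k\}$ converges to some $x^*$, and $\omega(x^*)=0$ by (13). By continuity the Hessians at $x^*$ are positive definite, so (3) shows that $x^*$ is a local Pareto point.

In the Lipschitz case, the integral in (13) has norm at most $\frac L2\|s_k\|^2$, so $\|s_{k+1}\|\le\tau_k\|s_k\|$. The $\tau_k$ are nonincreasing and tend to zero, whence $\|s_{k+i}\|\le\tau_k^i\|s_k\|$ for $i\ge1$. For $\tau_k<\frac12$, summation and the triangle inequality give

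$$\|x^*-x_{k+1}\|\le\frac{\tau_k}{1-\tau_k}\|s_k\|=\frac L{2a}\,\frac{\|s_k\|^2}{1-\tau_k},$$

$$\|x^*-x_k\|\ge\|s_k\|-\|x^*-x_{k+1}\|\ge\frac{1-2\tau_k}{1-\tau_k}\|s_k\| .$$

Eliminating $\|s_k\|$ proves (12). □

*Example 2* The hypothesis that $s_0$ is full cannot be removed. Let $m=n=1$, let $f_1(x)=x^2/2$ on $(-2,4)$, and take $x_0=1$ and $\Delta_0=1/10$. The other hypotheses hold with $a=\delta=1$, $r=3$ and any small $\epsilon>0$. Since $\rho_0=1$, the choice $\Delta_1=1/5$ is allowed. Then $s_0=-1/10$ and $s_1=-1/5$, contrary to (ii) and (iv).

Near a nondegenerate accumulation point, however, the steps eventually become full. The argument is modeled on the scalar one in [3, Sect. 6.5].

**Corollary 2** *Assume (A1)–(A3). Let an infinite run have an accumulation point $x^*$ at which all Hessians are positive definite. Then $x_k\to x^*$, and $x^*$ is a local Pareto point. If the Hessians are Lipschitz continuous near $x^*$, the convergence is $q$-quadratic.*

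*Proof* The point $x^*$ is critical by Corollary 1, and $F(x_k)\to F(x^*)$ by monotonicity. Choose $a>0$, $0<\epsilon<a(1-\eta_2)$ and $r>0$ so that, on $U=B(x^*,2r)$, each Hessian is $\succeq aI$ and varies by at most $\epsilon$ in norm. In the Lipschitz case, take $r$ small enough for that condition to hold on $U$.

For $x_k\in U$, (3) and Lemma 3(a) give

$$\frac a2\|x_k-x^*\|^2\le\max_j\big(f_j(x_k)-f_j(x^*)\big),\qquad a\|s_k\|\le\omega_k .$$

Both right-hand sides tend to zero. So, for large $k$, $x_k\in U$ implies $\|x_k-x^*\|<r$ and $\|s_k\|<r$, and hence $x_{k+1}\in U$. As $x^*$ is an accumulation point, the iterates eventually remain in $U$. Therefore $x_k\to x^*$ and $s_k\to0$.

By Lemma 3(b), the radii are eventually nondecreasing, so $\|s_k\|<\Delta_k$ for all large $k$. Theorem 2 now applies with $\delta=r$ and a sufficiently late iterate as the starting point. □

## 6 Conclusions

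For objectives with bounded Hessians, one of which is bounded below, the global convergence of the algorithm of [2] follows from the single estimate (6), used with three values of $r$. One value controls the radius, a second gives the lower limit, and the third gives the telescoping inequality (10). The proof needs no Cauchy point, no continuity of the subproblem value, no constant depending on the tolerance, and no interlaced subsequences. It also yields the explicit bound (11), which is the counterpart along a run of the classical inequality $\|\nabla f\|^2\le2\kappa(f-\inf f)$.

Under the hypotheses of Theorem 2 or Corollary 2, with Lipschitz continuous Hessians, the $q$-quadratic rate follows from the same criticality measure, through Lemma 3 alone. Examples 1 and 2 show that the corrections made to the statements of [2] are needed.

## References

1. Berkemeier, M., Peitz, S.: Derivative-free multiobjective trust region descent method using radial basis function surrogate models. arXiv:2102.13444 (2021)
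2. Carrizo, G.A., Lotito, P.A., Maciel, M.C.: Trust region globalization strategy for the nonconvex unconstrained multiobjective optimization problem. Math. Program. **159**, 339–369 (2016)
3. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
4. Curtis, F.E., Lubberts, Z., Robinson, D.P.: Concise complexity analyses for trust-region methods. arXiv:1802.07843 (2018)
5. Fliege, J., Graña Drummond, L.M., Svaiter, B.F.: Newton's method for multiobjective optimization. SIAM J. Optim. **20**, 602–626 (2009)
6. Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. **51**, 479–494 (2000)
7. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
8. Qu, S., Goh, M., Liang, B.: Trust region methods for solving multiobjective optimisation. Optim. Methods Softw. **28**, 796–811 (2013)
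9. Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202 (2026)
10. Thomann, J., Eichfelder, G.: A trust-region algorithm for heterogeneous multiobjective optimization. SIAM J. Optim. **29**, 1017–1047 (2019)
11. Thomas, S.W.: Sequential estimation techniques for quasi-Newton algorithms. Ph.D. thesis, Cornell University (1975)
12. Villacorta, K.D.V., Oliveira, P.R., Soubeyran, A.: A trust-region method for unconstrained multiobjective problems with applications in satisficing processes. J. Optim. Theory Appl. **160**, 865–889 (2014)
13. Wu, Y., Wang, Y., Hu, Y.: Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization. arXiv:2606.30250 (2026)
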